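# The sensitivity of the truncated SVD and of other filter methods, without a gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization methods that filter the singular value decomposition (SVD) are studied under errors in the matrix, measured in the spectral norm. The filter may be discontinuous, provided that its amplification is bounded. For every matrix, right-hand side and error level, the worst-case change of the solution under complex perturbations is determined by a semidefinite program, up to absolute constants and a factor two in the error level. An explicit Picard sum determines it up to a further logarithm, which cannot be removed. For square or consistent systems and any exponent below one, the Hölder constant of the solution is attained, up to a factor depending only on the exponent, by moving the singular values alone. It follows that the truncated SVD does not need a well-determined numerical rank. For each matrix and right-hand side, most thresholds in every octave give a solution that is Hölder stable with exponent 1/2, with a constant independent of gaps and dimensions. This exponent is best possible.

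**Key words:** truncated singular value decomposition, filter factors, perturbation theory, numerical rank, discrete Picard condition, matrix functions.

## 1. Introduction

The subject of this paper is the regularized solution of

$$\min \|b-Ax\|,\qquad A\in\mathbb C^{m\times n},\quad m\ge n, \tag{1}$$

when $A$ is known only approximately. Unmarked norms are 2-norms, and $C$ denotes an absolute constant that may change from line to line. In terms of the singular triplets $(\sigma_i,u_i,v_i)$ of $A$, the usual linear methods have the form

$$x_g(A,b)=\sum_{i=1}^n g(\sigma_i)\,\beta_i\,v_i,\qquad \beta_i=u_i^*b, \tag{2}$$

where $\sigma g(\sigma)$ is the filter factor. Tikhonov regularization has $g(\sigma)=\sigma/(\sigma^2+\lambda^2)$. The truncated SVD (TSVD) with threshold $\lambda$ has $g(\sigma)=1/\sigma$ for $\sigma>\lambda$ and $g(\sigma)=0$ otherwise. The quantity to be determined is the worst-case error

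$$\Omega(\epsilon)=\sup_{\|E\|\le\epsilon}\|x_g(A+E,b)-x_g(A,b)\|,\qquad E\in\mathbb C^{m\times n}. \tag{3}$$

Hansen [12] asked when the sharp filter can replace the smooth one. His perturbation bound for truncation after $k$ terms requires $\|E\|<\sigma_k-\sigma_{k+1}$. This led him to separate matrices with a well-determined numerical rank from those without, and for the second class he found no general guarantee of stability. Behind this lies a question that concerns all methods (2): which property of $A$, $b$ and the filter decides the size of $\Omega$?

Three answers are given here. In all of them $g$ is real and bounded, and no gap is assumed.

* For every $g$, $A$, $b$ and $\epsilon$, one has $N(\epsilon/2)/12\le\Omega(\epsilon)\le\sqrt{10}\,N(\epsilon)$, where $N$ is the size of the smallest ellipsoid containing $2n$ explicit vectors. Replacing the ellipsoid by a box gives a weighted sum of the $|\beta_i|^2$, at the cost of a logarithm.
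* Let $\Delta(h)$ be the worst-case error when only the diagonal factor of the SVD is perturbed, by at most $h$. If (1) is square or consistent, then
$$\Delta(\epsilon)\le\Omega(\epsilon)\le20\,\epsilon\int_{2\epsilon}^\infty\Delta(h)\,h^{-2}\,dh .$$
* For the TSVD and any fixed $A$ and $b$, most thresholds $\lambda$ in each octave satisfy $\Omega(\epsilon)=O(\sqrt{\epsilon/\lambda})$ for all $\epsilon\le\lambda$ at once. The constant involves only the scaled minimum value of the Tikhonov functional.

Section 2 collects the tools. The ellipsoid bound is proved in Section 3, and Section 4 gives the Picard sum. Section 5 treats perturbations of the singular values and shows that the logarithms are necessary. Section 6 applies the theory to the TSVD and compares it with Tikhonov regularization.

The earlier results nearest to these are of two kinds. Those that take the individual right-hand side into account are mainly infinitesimal. Bergou, Gratton and Tshimanga [5] found the condition number of the TSVD solution for perturbations in the Frobenius norm. Noferini [17] found the derivative of generalized matrix functions, and Deadman [9] estimated the condition number of $f(A)b$. For a sharp filter, a derivative gives no control once $\|E\|$ exceeds the gap.

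Results for finite perturbations and general functions are, on the other hand, uniform over all matrices and vectors. The strongest is due to Aleksandrov and Peller [1]. If $g$ has modulus of continuity $\omega$, and $H,\tilde H$ are Hermitian with $\|\tilde H-H\|\le\epsilon$, then

$$\|g(\tilde H)-g(H)\|\le C\epsilon\int_\epsilon^\infty\omega(h)\,h^{-2}\,dh. \tag{4}$$

They also related such bounds to commutators and Schur multipliers, and for Lipschitz functions they obtained a factor logarithmic in the entropy of the spectrum [1,2]. See [4] for the Frobenius norm. For the TSVD the right side of (4) does not tend to zero with $\epsilon$. Sections 3–5 give counterparts of these results for a single matrix and vector, without continuity, and they contain (4) for matrices as a special case.

Other gap-free results concern different quantities. They bound low-rank approximation errors [10], or leave the components near the threshold unspecified [3], or measure the distance to an underlying exact solution [13,15,18]. Averaging over a spectral threshold goes back to Connes [6], who used the Hilbert–Schmidt norm and a fixed pair of operators. In Section 6 the good thresholds are chosen before the perturbation and its size are known.

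## 2. Filter methods as Hermitian matrix functions

Let $g$ be real and bounded on $[0,\infty)$ with $g(0)=0$, and extend it to an odd function. Complete the $u_i$ to an orthonormal basis of $\mathbb C^m$, and put $\sigma_i=0$ and $\beta_i=u_i^*b$ for $i>n$. Define

$$H=\begin{bmatrix}0&A\\A^*&0\end{bmatrix},\qquad c=\begin{bmatrix}b\\0\end{bmatrix}.$$

The matrix $H$ has eigenvalues $\pm\sigma_p$ with eigenvectors $(u_p,\pm v_p)/\sqrt2$ for $p\le n$, and eigenvalue $0$ with eigenvectors $(u_i,0)$ for $i>n$. Number the eigenpairs $(\theta_j,\phi_j)$ so that $\theta_p=\sigma_p$ and $\phi_p=(u_p,v_p)/\sqrt2$ for $p\le n$. Then

$$g(H)c=(0,\,x_g(A,b)),\qquad \sum_{p=1}^n|\phi_p^*(0,y)|^2=\tfrac12\|y\|^2\quad(y\in\mathbb C^n). \tag{5}$$

A tilde marks the quantities belonging to $\tilde A=A+E$. Thus $\|\tilde H-H\|=\|E\|$, and $|\tilde\sigma_p-\sigma_p|\le\|E\|$ by Weyl's inequality.

Let $P_I$ and $\tilde P_I$ be the spectral projectors of $H$ and $\tilde H$ for a set $I$. The $\sin\Theta$ theorem [8] states that for any two Hermitian matrices, if $I$ is an interval and $J$ is a set at distance at least $h$ from $I$, then

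$$\|\tilde P_IP_J\|\le\|\tilde H-H\|/h. \tag{6}$$

Next, let $Z=(z_{pj})$ be a finite matrix, regarded as a family of column vectors $z_p=(z_{pj})_j$. Put

$$\|Z\|_{\rm e}=\min\{(\operatorname{tr}Y)^{1/2}:\ Y\succeq z_pz_p^*\ \text{ for all }p\}. \tag{7}$$

The set $\{z: zz^*\preceq Y\}$ is a centered ellipsoid, and $\operatorname{tr}Y$ is the sum of its squared semi-axes. The following lemma is a form of the duality used in quantum detection theory [19].

**Lemma 2.1.** *Let $F$ range over the matrices of the same shape as $Z$, and let $F_p$ be row $p$ of $F$. Then*

$$\|Z\|_{\rm e}^2=\max_{\|F\|\le1}\ \sum_p|F_pz_p|^2. \tag{8}$$

*Proof.* For feasible $Y$ and arbitrary $F$,

$$\sum_p|F_pz_p|^2\le\operatorname{tr}(FYF^*)\le\|F\|^2\operatorname{tr}Y. \tag{9}$$

The dual of the problem of minimizing $\operatorname{tr}Y$ is to maximize $\sum_p z_p^*M_pz_p$ over $M_p\succeq0$ with $\sum_pM_p=I$. Both problems are strictly feasible, so their values agree and are attained. For an optimal dual family take $F_p=z_p^*M_p/(z_p^*M_pz_p)^{1/2}$, or $F_p=0$ if the denominator vanishes. The Cauchy–Schwarz inequality gives $F_p^*F_p\preceq M_p$. Hence $\|F\|\le1$, while $|F_pz_p|^2=z_p^*M_pz_p$. □

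## 3. Perturbation theory for arbitrary filters

Fix $\epsilon>0$. For $p\le n$, let $g_p^+$ and $g_p^-$ be the supremum and infimum of $g$ over $\{s\ge0:|s-\sigma_p|\le\epsilon\}$. With $\mathrm i=\sqrt{-1}$, define

$$z_p^\pm=\epsilon\,\big(g_p^\pm-g(H)\big)(\sigma_p-H+\mathrm i\epsilon)^{-1}c .$$

In the basis $\phi_j$ these vectors have the coordinates

$$z_{pj}^\pm=\epsilon\,\frac{g_p^\pm-g(\theta_j)}{\sigma_p-\theta_j+\mathrm i\epsilon}\;\phi_j^*c. \tag{10}$$

Let $N(\epsilon)$ be the quantity (7) for this family of $2n$ vectors.

**Theorem 3.1.** *For every bounded $g$ as in Section 2, every $A$ and $b$, and every $\epsilon>0$,*

$$\tfrac1{12}\,N(\epsilon/2)\ \le\ \Omega(\epsilon)\ \le\ \sqrt{10}\,N(\epsilon). \tag{11}$$

The lower bound rests on turning a matrix that nearly commutes with $H$ into actual perturbations. The unitary matrices used for this are taken from [1].

**Lemma 3.2.** *Let $\|A'-A\|\le\epsilon'$, and let $H'$ be formed from $A'$. Let $\|R\|\le1$ and $\|HR-RH\|\le2\epsilon$. Then the lower block of the vector $(g(H')R-Rg(H))c$ has norm at most $6\,\Omega(\epsilon+\epsilon')$.*

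*Proof.* Since $g$ is odd, $g(H)$ and $g(H')$ have zero diagonal blocks. The lower block in question therefore depends only on the diagonal blocks of $R$. Let $T=\operatorname{diag}(I_m,-I_n)$. Because $THT=-H$, replacing $R$ by $(R+TRT)/2$ preserves both hypotheses. So $R$ may be assumed block diagonal.

Write $R=X_1+\mathrm iX_2$ with $X_1,X_2$ Hermitian. Both are block diagonal and satisfy the hypotheses on $R$. Let $X$ be either of them, and form the block diagonal unitary matrices

$$W_\pm=(I-X^2/9)^{1/2}\pm\mathrm iX/3 .$$

One has $\|HX^q-X^qH\|\le2q\epsilon$ for every $q\ge1$. Summing the binomial series gives

$$\|HW_\pm-W_\pm H\|\le2\epsilon\Big(\frac{1/9}{\sqrt{1-1/9}}+\frac13\Big)\le\epsilon .$$

Thus $W_\pm^*H'W_\pm$ is the Hermitian matrix formed from an $m\times n$ matrix within distance $\epsilon+\epsilon'$ of $A$. By (5),

$$\|(g(H')W_\pm-W_\pm g(H))c\|=\|(g(W_\pm^*H'W_\pm)-g(H))c\|\le\Omega(\epsilon+\epsilon').$$

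Since $X=3(W_+-W_-)/(2\mathrm i)$, each of $X_1$ and $X_2$ contributes at most $3\,\Omega(\epsilon+\epsilon')$. □

*Proof of Theorem 3.1.* Let $\|E\|\le\epsilon$, and let $Y$ be optimal in the definition of $N(\epsilon)$. Define $z_p$ like $z_p^\pm$, but with $g(\tilde\sigma_p)$ in place of $g_p^\pm$. By Weyl's inequality $z_p$ is a convex combination of $z_p^+$ and $z_p^-$, so $z_pz_p^*\preceq Y$.

Put $S=\sum_{p\le n}(\sigma_p-\tilde\sigma_p)\tilde\phi_p\tilde\phi_p^*$. For $p\le n$,

$$\tilde\phi_p^*\big(g(\tilde H)-g(H)\big)c=\epsilon^{-1}\tilde\phi_p^*(\sigma_p-H+\mathrm i\epsilon)z_p=\tilde\phi_p^*\Big(\frac{\tilde H-H+S}{\epsilon}+\mathrm iI\Big)z_p .$$

The matrix $\tilde H-H+S$ is Hermitian with norm at most $2\epsilon$, so the last matrix in parentheses has norm at most $\sqrt5$. Equations (5) and (9) now give

$$\|x_g(\tilde A,b)-x_g(A,b)\|^2\le2\cdot5\operatorname{tr}Y,$$

which is the upper bound.

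For the lower bound, let $Z^+$ and $Z^-$ be the two matrices in (10). Let $F$ attain (8) for $Z^+$, and put

$$\hat F=\sum_{p\le n}\sum_jF_{pj}\phi_p\phi_j^*,\qquad R=\sum_{p\le n}\sum_j\frac{\epsilon F_{pj}}{\sigma_p-\theta_j+\mathrm i\epsilon}\,\phi_p\phi_j^* .$$

The identity

$$\frac{\epsilon}{s-\theta+\mathrm i\epsilon}=-\mathrm i\int_0^\infty e^{\mathrm its}e^{-\mathrm it\theta}\,\epsilon e^{-\epsilon t}\,dt \tag{12}$$

shows that $R$ is an average of the matrices $-\mathrm ie^{\mathrm itH}\hat Fe^{-\mathrm itH}$. Hence $\|R\|\le1$. Moreover $HR-RH=\epsilon\hat F-\mathrm i\epsilon R$ has norm at most $2\epsilon$.

Take $A'=\sum_ps_pu_pv_p^*$ with $s_p\ge0$ and $|s_p-\sigma_p|\le\epsilon$, and let $g(s_p)$ tend to $g_p^+$. Then

$$(g(H')R-Rg(H))c\ \longrightarrow\ \sum_{p\le n}\Big(\sum_jF_{pj}z^+_{pj}\Big)\phi_p .$$

The lower block of the limit has norm $\|Z^+\|_{\rm e}/\sqrt2$. Lemma 3.2 therefore gives $\|Z^+\|_{\rm e}\le6\sqrt2\,\Omega(2\epsilon)$, and the same argument applies to $Z^-$. Adding the two optimal matrices in (7),

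$$N(\epsilon)^2\le\|Z^+\|_{\rm e}^2+\|Z^-\|_{\rm e}^2\le144\,\Omega(2\epsilon)^2 .\qquad\square$$

Theorem 3.1 replaces the maximization of a possibly discontinuous function of $E$ by a convex problem. Errors in the right-hand side are easily added, since (2) is linear in $b$. If $b$ is also perturbed by at most $\delta$, the worst-case error lies between the larger and the sum of $\Omega(\epsilon)$ and $\delta\max_{p,\pm}|g_p^\pm|$.

Some change of error level between the two sides of (11) is unavoidable. Take $A=\operatorname{diag}(3,1)$, $b=u_2$ and $\epsilon=1/2$, and let $g(\sigma)=1/\sigma$ for $\sigma\ge3.5$ and $0$ otherwise. The value $\tilde\sigma_1=3.5$ is reached only when $\tilde u_1$ is parallel to $u_1$. Hence $\Omega(\epsilon)=0<N(\epsilon)$.

All upper bounds in this paper apply in particular to real perturbations. The lower bound in (11) does need complex ones, as is seen when $m=n=1$ and $g$ is a nonzero constant near $\sigma_1$.

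## 4. A Picard sum for the worst-case error

The discrete Picard condition [12,14] compares the coefficients $\beta_i$ with the singular values. For sensitivity, the appropriate weight is the steepest chord of $g$ from a given point to the spectrum. Define

$$w(\theta)=\max_{p\le n,\ \pm}\ \frac{\epsilon\,|g_p^\pm-g(\theta)|}{\sqrt{(\sigma_p-\theta)^2+\epsilon^2}},\qquad \Pi(\epsilon)^2=\sum_{i=1}^m\frac{w(\sigma_i)^2+w(-\sigma_i)^2}{2}\,|\beta_i|^2. \tag{13}$$

Equivalently, $\Pi(\epsilon)^2=\sum_j\max_{p,\pm}|z^\pm_{pj}|^2$. Let $\nu$ be the number of intervals $[q\epsilon,(q+1)\epsilon)$, $q\in\mathbb Z$, that contain one of $\sigma_1,\dots,\sigma_n$. Thus $\nu\le\min\{n,\,1+\sigma_1/\epsilon\}$.

**Theorem 4.1.** *Under the assumptions of Theorem 3.1,*

$$\tfrac1{12}\,\Pi(\epsilon/2)\ \le\ \Omega(\epsilon)\ \le\ C\log(1+\nu)\,\Pi(\epsilon). \tag{14}$$

The proof is given in the Appendix.

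For the TSVD, the weight $w(\sigma_i)$ is of order $1/\lambda$ when $|\sigma_i-\lambda|<\epsilon\le\lambda/2$. Such singular values make the pseudoinverse unstable. By (14), however, they harm the solution only to the extent that $b$ has components along their singular vectors.

## 5. Perturbations of the singular values alone

For a real function $g$ on $\mathbb R$, define the local oscillation

$$o_h(\theta)=\sup_{|s-\theta|\le h}|g(s)-g(\theta)| .$$

The next theorem concerns arbitrary Hermitian matrices. Here $\|o_h(H)c\|^2$ means $\sum_jo_h(\theta_j)^2|\phi_j^*c|^2$.

**Theorem 5.1.** *Let $H$ and $\tilde H$ be Hermitian with $\|\tilde H-H\|\le\epsilon$. For every real function $g$ and every vector $c$,*

$$\|(g(\tilde H)-g(H))c\|\le20\,\epsilon\int_{2\epsilon}^\infty\|o_h(H)c\|\,\frac{dh}{h^2}. \tag{15}$$

*Proof.* Consider first an interval $I$ containing eigenvalues of $\tilde H$, and a set $J$ such that $|s-\theta|\le h$ for all $s\in I$ and $\theta\in J$. Let $[a-r,a+r]$ be the smallest interval containing the values of $g$ at those eigenvalues. For $\theta\in J$ one has $r+|a-g(\theta)|\le o_h(\theta)$. Since

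$$\tilde P_I\big(g(\tilde H)-g(H)\big)P_Jc=(g(\tilde H)-a)\tilde P_IP_Jc+\tilde P_IP_J(a-g(H))c,$$

it follows that

$$\begin{aligned}\|\tilde P_I(g(\tilde H)-g(H))P_Jc\|&\le\|\tilde P_IP_J\|\,\big(r\|P_Jc\|+\|(a-g(H))P_Jc\|\big)\\&\le\sqrt2\,\|\tilde P_IP_J\|\,\|o_h(H)P_Jc\|.\end{aligned} \tag{16}$$

Pairs of eigenvalues are now grouped as in the fast multipole method [11]. The cells of level $l\ge0$ are the intervals $2^l\epsilon\,[q,q+1)$, $q\in\mathbb Z$. For a cell $I$, let $3I$ be its union with its two neighbors, and let $\hat I$ be the cell of the next level containing $I$. The plane is the disjoint union of the following sets $I\times J$.

(a) $I$ has level $0$ and $J=3I$. Here (16) applies with $h=2\epsilon$, and $\|\tilde P_IP_J\|\le1$.

(b) $I$ has level $l\ge0$ and $J=3\hat I\setminus3I$. Here (16) applies with $h=2^{l+2}\epsilon$, and $\|\tilde P_IP_J\|\le2^{-l}$ by (6).

Within (a), and within each level of (b), the vectors on the left of (16) are mutually orthogonal, and each real number lies in three of the sets $J$. Therefore

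$$\|(g(\tilde H)-g(H))c\|\le\sqrt6\,\Big(\|o_{2\epsilon}(H)c\|+\sum_{l\ge0}2^{-l}\|o_{2^{l+2}\epsilon}(H)c\|\Big).$$

Because $o_h$ increases with $h$, one has $\|o_h(H)c\|\le2h\int_h^{2h}\|o_t(H)c\|\,t^{-2}dt$. Inserting this gives (15), since $8\sqrt6<20$. □

The estimate $o_h\le\omega(h)$ turns (15) into (4). But (15) sees $g$ only through a mean square weighted by the vector $c$, and so it remains useful when $g$ has jumps.

Return now to problem (1). Replacing each $\sigma_i$ by a real number $s_i$, with the singular vectors held fixed, gives the solution $\sum_ig(s_i)\beta_iv_i$. The worst-case error over $|s_i-\sigma_i|\le h$ is therefore exactly

$$\Delta(h)=\Big(\sum_{i=1}^no_h(\sigma_i)^2|\beta_i|^2\Big)^{1/2}.$$

Let $b_\perp=\sum_{i>n}\beta_iu_i$. This vector vanishes if (1) is square or consistent.

**Theorem 5.2.** *Under the assumptions of Theorem 3.1,*

$$\Delta(\epsilon)\le\Omega(\epsilon)\le20\,\epsilon\int_{2\epsilon}^\infty\Delta(h)\frac{dh}{h^2}+\epsilon\,\|b_\perp\|\sup_{s>0}\frac{|g(s)|}{s}. \tag{17}$$

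*If $b_\perp=0$, the last term is absent, and for $0<\alpha<1$,*

$$\sup_{\epsilon>0}\frac{\Delta(\epsilon)}{\epsilon^\alpha}\le\sup_{\epsilon>0}\frac{\Omega(\epsilon)}{\epsilon^\alpha}\le\frac{20}{1-\alpha}\,\sup_{\epsilon>0}\frac{\Delta(\epsilon)}{\epsilon^\alpha}. \tag{18}$$

*Proof.* The lower bounds follow from the definitions. For the upper bound in (17), apply (15) to $c=(b-b_\perp,0)$. The function $o_h$ is even, so $\|o_h(H)c\|=\Delta(h)$. For the remaining part of $b$, note that $x_g(A,b_\perp)=0$ and $\tilde\sigma_i\tilde u_i^*b_\perp=\tilde v_i^*E^*b_\perp$. This gives the last term of (17). Evaluating the integral for a power of $h$ gives (18). □

The gap enters the classical theory because singular vectors can rotate through large angles. Equation (18) shows that, for each individual problem, this rotation increases the Hölder constant by at most a factor depending on $\alpha$. For $\alpha=1$ the statement is false, even for monotone filters.

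**Theorem 5.3.** *There is a fixed bounded Lipschitz function $g$, with increasing filter factor $\sigma g(\sigma)\in[0,1]$, that has the following property. For every sufficiently large integer $L$ there are a real diagonal matrix $A$ of order $n=2^L$, with singular values in $[1,2]$, and a unit vector $b$ such that, for $\epsilon=10^{-L}$,*

$$\Delta(h)\le C\min\{h,1\}\quad(h>0),\qquad\Pi(\epsilon)\le C\epsilon,\qquad\Omega(\epsilon)\ge L\epsilon/C.$$

The construction is given in the Appendix. Since $L$ is proportional to both $\log n$ and $\log(1/\epsilon)$, the upper bounds in (14) and (17) are attained up to constants. The example also shows that the rate $\epsilon\log(1/\epsilon)$, which (4) gives for bounded Lipschitz functions, is sharp. The example in [2] reaches $\epsilon\sqrt{\log(1/\epsilon)}$.

## 6. TSVD and matrices without a gap

Let $f$ be nondecreasing and left-continuous on $[0,\infty)$, with

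$$0\le f(s)\le\min\{1,s^2\}. \tag{19}$$

Write $\Omega_\lambda$ for the worst-case error of the method $g(\sigma)=f(\sigma/\lambda)/\sigma$. This class contains the TSVD and Tikhonov regularization. Let $x_\Lambda$ be the Tikhonov solution with parameter $\Lambda$. Errors will be measured relative to

$$B_\Lambda=\min_y\Big(\|y\|^2+\frac{\|b-Ay\|^2}{\Lambda^2}\Big)^{1/2}=\Big(\sum_{i=1}^m\frac{|\beta_i|^2}{\sigma_i^2+\Lambda^2}\Big)^{1/2}, \tag{20}$$

where the minimum is attained at $y=x_\Lambda$. If $b=Ax+e$ with $\|e\|\le\Lambda\|x\|$, then $B_\Lambda\le\sqrt2\,\|x\|$.

**Theorem 6.1.** *For every such $f$, every $A$ and $b$, and every $\Lambda>0$, there is a function $K:[\Lambda,2\Lambda]\to[0,\infty]$ such that*

$$\Omega_\lambda(\epsilon)\le K(\lambda)\sqrt{\epsilon/\lambda}\quad\text{for all }0<\epsilon\le\lambda,\qquad\frac1\Lambda\int_\Lambda^{2\Lambda}K(\lambda)\,d\lambda\le CB_\Lambda. \tag{21}$$

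*In particular, $K(\lambda)\le CB_\Lambda/\tau$ for all but a fraction $\tau$ of the parameters $\lambda\in[\Lambda,2\Lambda]$.*

*Proof.* Consider first the TSVD with threshold $t$, and call its worst-case error $\Omega^{(t)}$. Let $\pi_t$ be the indicator function of $\{|\theta|>t\}$, and let $g_t(\theta)=\pi_t(\theta)/\theta$. Put $y=x_\Lambda$ and $r=b-Ay$. Since $b=\tilde Ay-Ey+r$,

$$\begin{aligned}(g_t(\tilde H)-g_t(H))c={}&(\pi_t(\tilde H)-\pi_t(H))(0,y)\\&+(g_t(\tilde H)-g_t(H))(r,0)-g_t(\tilde H)(Ey,0).\end{aligned} \tag{22}$$

If $\big||\theta|-t\big|\le h$, the oscillations $o_h(\theta)$ of $\pi_t$ and $g_t$ are at most $1$ and $2/t$, respectively. Otherwise the first is zero, and the second is at most $\min\{h/t^2,1/t\}\le h^{1/2}t^{-3/2}$. Define

$$M_y(t)^2=\sup_{h>0}\frac1h\sum_{i\le n,\ |\sigma_i-t|\le h}|v_i^*y|^2,\qquad M_r(t)^2=\sup_{h>0}\frac1h\sum_{i\le m,\ |\sigma_i-t|\le h}|u_i^*r|^2 .$$

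Apply Theorem 5.1 to the first two terms of (22). Since $20\sqrt2<29$, it gives for every $\epsilon>0$

$$\Omega^{(t)}(\epsilon)\le29\sqrt\epsilon\,\Big(M_y(t)+\frac{2M_r(t)}t+\frac{\|r\|}{t^{3/2}}\Big)+\frac{\epsilon\|y\|}t. \tag{23}$$

The Hardy–Littlewood maximal inequality for measures [16, Ch. 2] states that the set $\{t:M_y(t)>a\}$ has length at most $C\|y\|^2/a^2$. Integrating over $a$ shows that the mean of $M_y$ over any interval of length $\ell$ is at most $C\|y\|/\sqrt\ell$. The same holds for $M_r$ with $\|r\|$.

For general $f$, write $f(s)=\rho((0,s))$ with a positive measure $\rho$ on $(0,\infty)$. For every matrix, the filtered solution is the integral of the TSVD solutions with thresholds $\lambda u$ against $d\rho(u)$. Hence $\Omega_\lambda\le\int\Omega^{(\lambda u)}d\rho(u)$. By (23), the first inequality in (21) holds with

$$K(\lambda)=\int\Big[29\sqrt\lambda\Big(M_y(\lambda u)+\frac{2M_r(\lambda u)}{\lambda u}+\frac{\|r\|}{(\lambda u)^{3/2}}\Big)+\frac{\|y\|}u\Big]d\rho(u).$$

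As $\lambda$ runs through $[\Lambda,2\Lambda]$, the threshold $\lambda u$ runs through an interval of length $\Lambda u$. The mean of $K$ is therefore at most

$$C\int\Big[(u^{-1/2}+u^{-1})\|y\|+u^{-3/2}\frac{\|r\|}\Lambda\Big]d\rho(u).$$

For $0<a<2$, condition (19) gives $\int u^{-a}d\rho=a\int_0^\infty f(s)s^{-a-1}ds\le2/(2-a)$. Together with (20), this proves (21). The last assertion is Markov's inequality. □

For the TSVD, the square-root term is tied to the other question in [12], the similarity of the two regularized solutions. Let $x_k$ be the TSVD solution with $k$ terms, and put

$$d_\Lambda=\min_{0\le k\le\operatorname{rank}A}\|x_\Lambda-x_k\|.$$

**Theorem 6.2.** *Let the method be the TSVD, and write $\eta=\epsilon/\lambda$. For every $A$, $b$ and $\Lambda>0$ there is a function $K_1$, with mean at most $Cd_\Lambda$ over $[\Lambda,2\Lambda]$, such that*

$$\Omega_\lambda(\epsilon)\le4\eta B_\Lambda+K_1(\lambda)\sqrt\eta\qquad(\Lambda\le\lambda\le2\Lambda,\ \ 0<\epsilon\le\lambda). \tag{24}$$

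*Conversely, for each $n\ge2$ there is a real problem of order $n$ with $B_\Lambda\le1$ and $d_\Lambda\le1$ such that $\Omega_\lambda(\epsilon)\ge\sqrt\eta/3$ for every $\lambda\in[\Lambda,2\Lambda]$ and every $\epsilon\in[2\Lambda/n,\Lambda]$.*

*Proof.* Split $b=b_0+b_1+b_2$ according to whether $\sigma_i<\Lambda/2$, $\Lambda/2\le\sigma_i\le4\Lambda$ or $\sigma_i>4\Lambda$.

In the middle range the Tikhonov filter factors lie in $[1/5,16/17]$, while those of any $x_k$ are $0$ or $1$. Hence $\|A^+b_1\|\le17d_\Lambda$. The quantity (20) for $b_1$ is at most $\|A^+b_1\|$, so Theorem 6.1 applied to $b_1$ supplies $K_1$.

The unperturbed solution for $b_0$ is zero. By (6), with $H$ and $\tilde H$ interchanged, the perturbed solution has norm at most $2\eta\|b_0\|/\Lambda$.

For $b_2$, use the identity (22) with $y=A^+b_2$ and $r=0$. Its first term is $-\tilde P_{[-\lambda,\lambda]}(0,y)$, which by (6) has norm at most $\eta\|y\|$. Its last term has the same bound. By (20) and the Cauchy–Schwarz inequality, $\|b_0\|/\Lambda+\|A^+b_2\|\le(5/4+17/16)^{1/2}B_\Lambda\le2B_\Lambda$. This proves (24).

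For the converse take $\sigma_i=\Lambda(2-i/n)$ and $\beta_i=\sigma_i/\sqrt n$. Then $\|A^{-1}b\|=1$, which bounds both $B_\Lambda$ and $d_\Lambda$. At least $n\epsilon/\Lambda-1\ge n\epsilon/(2\Lambda)$ singular values satisfy $|\sigma_i-\lambda|<\epsilon$. Each can be moved across the threshold, so for each of them $o_\epsilon(\sigma_i)\ge1/(2\Lambda)$. Hence $\Omega_\lambda(\epsilon)^2\ge\Delta(\epsilon)^2\ge\epsilon/(8\Lambda)\ge\eta/8$. □

The first term in (24) is of the size familiar from Tikhonov regularization. At most thresholds, the additional cost of the sharp filter is at most a constant times $\sqrt\eta\,d_\Lambda$. Thus, where the two methods give similar solutions, this extra cost is correspondingly small.

The upper bounds carry over to the setting of [12], where the number $k$ of retained terms is held fixed. Let $k$ be the number of $\sigma_i>\lambda$, and let $\|E\|\le\epsilon\le\lambda/2$. The matrix $A'=\sum_{i\le n}\sigma_i\tilde u_i\tilde v_i^*$ is within $2\epsilon$ of $A$. Its TSVD solution $x'$ with threshold $\lambda$ has exactly $k$ terms, and $\tilde x_k$ is obtained by multiplying these terms by the factors $\sigma_i/\tilde\sigma_i$. Each factor differs from $1$ by at most $2\eta$. Therefore

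$$\|\tilde x_k-x_k\|\le\|x'-x_k\|+2\eta\|x'\|\le2\,\Omega_\lambda(2\epsilon)+2\eta\|x_k\|, \tag{25}$$

however small $\sigma_k-\sigma_{k+1}$ is compared with $\epsilon$.

## 7. Conclusion

For any method (2) with bounded $g$, the worst-case effect of complex errors in the matrix is given by the ellipsoid bound (11), up to absolute constants and a factor two in the error level. The Picard sum (13) gives it up to a further logarithm, and that logarithm is necessary. For square or consistent systems, Hölder stability is decided by perturbations of the singular values alone.

For the TSVD, stability is therefore a property of $A$ and $b$ together. A threshold is safe when $b$ is not concentrated on the singular values near it, and most thresholds in every octave have this property. Without a gap, the guaranteed error at such thresholds is of order $\sqrt{\epsilon/\lambda}$, and no better exponent holds uniformly in the dimension.

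## Appendix: Proofs of Theorems 4.1 and 5.3

*Proof of Theorem 4.1.* Any feasible $Y$ in (7) has $Y_{jj}\ge|z_{pj}|^2$ for all $p$. Hence $\Pi\le N$, and the lower bound follows from (11).

For the upper bound, consider any matrix

$$z_{pj}=\frac{\gamma_p-\zeta_j}{s_p-\theta_j+\mathrm i\epsilon}\,c_j,\qquad\text{where}\quad|\gamma_p-\zeta_j|\le w_j\,|s_p-\theta_j+\mathrm i\epsilon|. \tag{A1}$$

Here $s_p,\theta_j,\gamma_p,\zeta_j$ are real, and the $s_p$ occupy at most $\nu$ cells of a grid of mesh $\epsilon$. Write $wc=(w_jc_j)_j$. By (10) and (11) it suffices to prove

$$\|Z\|_{\rm e}\le C\log(1+\nu)\,\|wc\|. \tag{A2}$$

This statement is unchanged by translating all positions, or by scaling $s,\theta,\gamma,\zeta,\epsilon$ together.

*Step 1: multipliers.* By (7) and (8), $\|\cdot\|_{\rm e}$ is a norm with the following properties.

1. It does not increase when rows or columns are multiplied by numbers of modulus at most one.
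2. A matrix $(a_py_j)$ has norm at most $\max_p|a_p|\,\|y\|$.
3. If $|a_p|^2+|a'_p|^2\le1$ for all $p$, then $\|(a_pz_{pj}+a_p'z'_{pj})\|_{\rm e}^2\le\|Z\|_{\rm e}^2+\|Z'\|_{\rm e}^2$.

Call a matrix *admissible* if entrywise multiplication by it increases $\|\cdot\|_{\rm e}$ by at most an absolute factor. By property 1 and (12), the matrix $\epsilon/(s_p-\theta_j+\mathrm i\epsilon)$ is admissible. Hence so is $(s_p-\theta_j)/(s_p-\theta_j+\mathrm i\epsilon)$. If $\chi$ is a fixed smooth function whose derivative has compact support, the divided differences

$$\chi[s_p,\theta_j]=\int_0^1\chi'\big(ts_p+(1-t)\theta_j\big)\,dt$$

are admissible as well. To see this, write $\chi'$ as an absolutely convergent Fourier integral and use property 1.

*Step 2: one scale.* Suppose that $\epsilon\le1$ and that $|s_{p_0}|\le2$ for some $p_0$. Suppose that $D=(D_{pj})$ and $M=(D_{pj}/(s_p-\theta_j+\mathrm i\epsilon))$ are admissible, and that $D_{pj}=0$ whenever both $|s_p|>2$ and $|\theta_j|>2$. The claim is that the entrywise product satisfies

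$$\|D\circ Z\|_{\rm e}\le C\|wc\|. \tag{A3}$$

Subtract $\gamma_{p_0}$ from all $\gamma_p$ and $\zeta_j$. Then (A1) gives, for all $p$ and $j$,

$$|\zeta_j|\le3w_j|\theta_j+\mathrm i|,\qquad|\gamma_p|\le w_j\big(|s_p|+4|\theta_j+\mathrm i|\big). \tag{A4}$$

On the rows with $|s_p|\le2$, the matrix

$$(\theta_j+\mathrm i)M_{pj}=(s_p+\mathrm i\epsilon+\mathrm i)M_{pj}-D_{pj}$$

is admissible. There $D\circ Z$ is its entrywise product with $(\gamma_p-\zeta_j)c_j/(\theta_j+\mathrm i)$. The latter is a difference of two matrices of rank one, and by (A4) and property 2 its norm is at most $9\|wc\|$.

On the rows with $|s_p|>2$, only the columns with $|\theta_j|\le2$ contribute. On this block $s_pM_{pj}=(\theta_j-\mathrm i\epsilon)M_{pj}+D_{pj}$ is admissible. By (A4) and property 2, the remaining factor $(\gamma_p-\zeta_j)c_j/s_p$ has norm at most $10\|wc\|$. This proves (A3).

*Step 3: induction.* Let $\Gamma(\nu)$ be the best constant in $\|Z\|_{\rm e}\le\Gamma(\nu)\|wc\|$ for at most $\nu$ occupied cells. If $\nu=1$, normalize the cell to $[0,1)$ and use (A3) with all $D_{pj}=1$. The triangle inequality then gives $\Gamma(4)\le C$.

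Suppose that $\nu\ge5$ cells are occupied. Let $I$ be a shortest run of consecutive cells containing $\lceil\nu/4\rceil$ occupied ones, and let it consist of $\ell\ge2$ cells. Extend $I$ by $\lfloor\ell/2\rfloor$ cells on each side to obtain $I'$. Each extension is shorter than $I$, so $I'$ contains at most $3\lceil\nu/4\rceil-2\le4\nu/5$ occupied cells. The complement of $I$ contains at most $3\nu/4$.

Normalize so that $I=[-1,1)$. Then $\epsilon\le1$ and $I'\supset[-3/2,3/2]$. As in the IMS localization formula [7], fix smooth real functions with $\chi_1^2+\chi_2^2=1$, such that $\chi_1=1$ on $[-1,1]$ and $\chi_2=1$ outside $(-3/2,3/2)$. Put

$$D_{pj}=1-\sum_{a=1}^2\chi_a(s_p)\chi_a(\theta_j)=(s_p-\theta_j)\sum_{a=1}^2\chi_a(s_p)\,\chi_a[s_p,\theta_j].$$

By Step 1, this matrix satisfies the hypotheses of Step 2.

Let $Z^{(a)}$ be obtained from $Z$ by replacing $c_j$ with $\chi_a(\theta_j)c_j$ and setting to zero the rows with $\chi_a(s_p)=0$. Its other rows have the form (A1) and occupy at most $4\nu/5$ cells. Also

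$$z_{pj}=D_{pj}z_{pj}+\chi_1(s_p)z^{(1)}_{pj}+\chi_2(s_p)z_{pj}^{(2)}.$$

The quantities $\|wc\|^2$ belonging to $Z^{(1)}$ and $Z^{(2)}$ add up to that belonging to $Z$. Hence (A3) and property 3 give

$$\Gamma(\nu)\le C+\Gamma(\lfloor4\nu/5\rfloor),$$

which proves (A2). □

*Proof of Theorem 5.3.* For a finite binary word $\xi$ put

$$\sigma_\xi=1+\sum_{l\ge1}\xi_l10^{-l},\qquad\psi(\sigma_\xi)=\sum_{l\ge1}(-1)^l\xi_l10^{-l}.$$

Words of different lengths are compared after padding with zeros. If $\xi$ and $\xi'$ first differ in position $l$, the later digits contribute at most $10^{-l}/9$ to either difference. Hence

$$|\sigma_\xi-\sigma_{\xi'}|\ge\tfrac89\,10^{-l},\qquad\tfrac45\le(-1)^l\,\frac{\psi(\sigma_\xi)-\psi(\sigma_{\xi'})}{\sigma_\xi-\sigma_{\xi'}}\le\tfrac54. \tag{A5}$$

So $\psi$ extends to a Lipschitz function on $[0,\infty)$ that vanishes outside $[1/2,2]$. Let $g_0(\sigma)=\sigma/(1+\sigma^2)$ and $g=g_0+\kappa\psi$. The derivative of $\sigma g_0(\sigma)$ has a positive lower bound on $[1/2,2]$. For a small fixed $\kappa>0$, therefore, $\sigma g(\sigma)$ is increasing with values in $[0,1]$. The odd extension of $g$ is bounded and Lipschitz, which gives the stated bounds on $\Delta$ and $\Pi$ for every unit vector $b$.

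Let $A=\operatorname{diag}(\sigma_\xi)$ over $\xi\in\{0,1\}^L$, and let all entries of $b$ equal $n^{-1/2}$. Let $T_l$ have entry $2^{l-L}$ where $\xi$ and $\xi'$ first differ in position $l$, and zero elsewhere. Each $T_l$ is symmetric with row sums one. Put $F=\sum_{l=1}^L(-1)^lT_l$.

If $Q_l$ is the orthogonal projector that averages over the digits after position $l$, then $T_l=2Q_{l-1}-Q_l$. On the range of $Q_q-Q_{q-1}$, the matrix $T_l$ therefore acts as $0$, $-1$ or $1$, according as $l<q$, $l=q$ or $l>q$. On constant vectors it acts as $1$. The signs in $F$ alternate, so $\|F\|\le2$.

Define $R$ by $R_{\xi\xi}=0$ and

$$R_{\xi\xi'}=\frac\epsilon2\,\frac{F_{\xi\xi'}}{\sigma_\xi-\sigma_{\xi'}}\qquad(\xi\ne\xi').$$

Then $\|AR-RA\|\le\epsilon$. By (A5), the absolute row and column sums of $R$ are at most $\frac\epsilon2\cdot\frac98\sum_{l\le L}10^l<1$, so $\|R\|\le1$. Again by (A5), every entry of $(\psi(A)R-R\psi(A))b$ is at least $\frac25L\epsilon\,n^{-1/2}$.

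Apply Lemma 3.2 with $A'=A$ and the matrix $\operatorname{diag}(R,R)$. It shows that the worst-case error for the function $\psi$ is at least $L\epsilon/15$. Finally, $g_0(H)$ is the Hermitian part of $(H+\mathrm i)^{-1}$, so by the resolvent identity the worst-case error for $g_0$ is at most $\epsilon$. The worst-case error for $g$ is thus at least $(\kappa L/15-1)\epsilon$. □
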